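# A nonmonotone adaptive trust-region approach of r-order 1+√2 for C²,¹ nonlinear systems under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amini, Esmaeili and Kimiaei established q-quadratic convergence of a nonmonotone adaptive trust-region method to a solution $x_*$ of $F(x)=0$ near which $\|F(x)\|\ge\|x-x_*\|$. We modify their method, chiefly by moving the point at which the Jacobian is evaluated. Near a solution, an iteration still uses one value of $F$ and one Jacobian. With a Lipschitz Jacobian and a local error bound, which allows singular and non-isolated solutions, the new method converges q-quadratically. If the second derivative is also Lipschitz, its r-order is at least $1+\sqrt2$. For this smoothness class, we prove that no deterministic method using equally many function values and Jacobians has a higher order uniformly in the dimension. Global convergence to stationarity requires only continuous differentiability and a bounded level set.

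**Keywords:** Nonlinear equations; Trust-region framework; Nonmonotone technique; Local error bound; Optimal order.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with Jacobian $J$. We study the system

$$F(x)=0, \tag{1}$$

whose solution set is denoted by $X_*$. Write $f:=\frac12\|F\|^2$, where the norm is Euclidean. At an iterate $x_k$, put $F_k:=F(x_k)$, $J_k:=J(x_k)$, $g_k:=J_k^TF_k$ and $\varphi_k:=\|F_k\|$. A trust-region method obtains its trial step by minimizing $\frac12\|F_k+J_kd\|^2$ subject to $\|d\|\le\Delta_k$.

Several authors tie the radius to the residual. Zhang and Wang [20] take $\Delta_k=c^{p}\varphi_k^\delta$, where $c\in(0,1)$, $\delta\in(\frac12,1)$ and $p$ counts rejected trials, and obtain order $2\delta$. Fan and Pan reach order two with a radius proportional to $\varphi_k$ [8] and with a regularized subproblem [9]. Amini, Esmaeili and Kimiaei [1] build on the nonmonotone technique of [11]. They use

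$$\Phi_k:=\max_{0\le j\le\min\{k,N\}}\varphi_{k-j} \tag{2}$$

both in the acceptance test and in the radius $c^p\Phi_k$. Their Theorem 6 gives $\varphi_k\to0$, assuming a bounded level set, a Lipschitz Jacobian and $\|g_k\|\ge M_0\varphi_k$ with $M_0>0$. Their Theorem 7 gives q-quadratic convergence if, in addition, $x_k\to x_*$ and

$$c_1\|x-x_*\|\le\|F(x)\|\quad\text{near }x_*,\qquad c_1\ge1. \tag{3}$$

Condition (3) forces $J(x_*)$ to be nonsingular. A weaker requirement is the local error bound

$$c_1\operatorname{dist}(x,X_*)\le\|F(x)\|\quad\text{near }x_*,\qquad c_1>0. \tag{4}$$

Under (4), Levenberg–Marquardt methods converge quadratically [10, 19]. Higher orders have been obtained by evaluating $F$ more often: one Jacobian and $m$ function values per iteration give order $m+1$, see [6, 7]. To our knowledge, this is the best published order under (4) at that cost.

For a nonsingular solution, the local iteration of King [13] and Werner [17] has order $1+\sqrt2$ with one function value and one Jacobian. See also Potra [15], and [12] for a Gauss–Newton version that assumes full column rank. These analyses do not cover non-isolated solutions.

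**Contribution.** We bring the King–Werner idea into the framework of [1], with exactly solved regularized subproblems, and prove the following.

1. If the level set is bounded, the method stops at a stationary point of $f$ or $g_k\to0$. Neither a Lipschitz Jacobian nor $\|g_k\|\ge M_0\varphi_k$ is needed (Theorem 3).
2. Suppose that an accumulation point solves (1), and that near it $J$ is Lipschitz and (4) holds. Then the whole sequence converges q-quadratically. If $F''$ is also Lipschitz there, the r-order is at least $\lambda:=1+\sqrt2$. With $m$ function values per iteration, it is at least
$$\lambda_m:=\tfrac12\Big(m+1+\sqrt{(m+1)^2+4}\Big)>m+1$$
(Theorem 6). For example, the cubic order of [6] becomes $3.30\ldots$ under this extra smoothness.
3. For systems with bounded second and third derivatives, $\lambda$ is the best dimension-independent order of a deterministic method using equally many function values and Jacobians. The evaluations may be made at any points and in any sequence (Theorem 7).

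The algorithm of [1] has to be changed for this purpose. Methods that evaluate $F$ and $J$ at the same points cannot exceed order two uniformly in the dimension (Remark 3).

**Organization.** Section 2 describes the algorithm. Section 3 contains the global and local convergence theory. Section 4 proves that the order is optimal, and Section 5 concludes.

## 2 Motivation and algorithmic structure

The linear model $F_k+J_kd$ has an error of order $\|d\|^2$. For smooth $F$, the midpoint model $F_k+J(x_k+d/2)d$ has an error of order $\|d\|^3$. The step $d$ is unknown when the Jacobian is evaluated, so King and Werner replace it by a prediction $s$ computed from the previous Jacobian.

This helps only if the final step is close to $s$, which a nearly singular Jacobian does not guarantee. Regularization with the parameter $\varphi_k$ of [10] stabilizes the step. However, the usual term $\varphi_k\|d\|^2$ leaves a residual of order $\varphi_k^2$ and cancels the gain. We therefore center the regularization at the prediction. With $B:=J(x_k+s/2)$, the subproblem is

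$$\min\ q(d):=\tfrac12\|F_k+Bd\|^2+\tfrac12\varphi_k\|d-s\|^2\quad\text{s.t.}\quad\|d\|\le\Delta:=c^p\Phi_k^\delta . \tag{5}$$

This radius is the nonmonotone form of the one in [20]. A trial is called *shifted* if $s\ne0$, and *unshifted* otherwise. It is judged by the ratio

$$\widehat r:=\frac{\frac12\Phi_k^2-f(x_k+d)}{\mathrm{Pred}},\qquad 
\mathrm{Pred}:=\begin{cases}q(0)-q(d),&s=0,\\ \frac12\Phi_k^2,&s\neq0.\end{cases} \tag{6}$$

Put $G:=(B^TB+\varphi_kI)^{-1}B^T$. The unconstrained minimizer of $q$ satisfies

$$d=s-G(F_k+Bs),\qquad B^T(F_k+Bd)=-\varphi_k(d-s). \tag{7}$$

The singular value decomposition shows that $GB$, $I-GB$ and $I-BG$ have norm at most one. It also gives

$$\|G\|=\max_\sigma\frac{\sigma}{\sigma^2+\varphi_k}\le\frac1{2\sqrt{\varphi_k}},\qquad (I-BG)B=\varphi_kG^T, \tag{8}$$

where $\sigma$ runs over the singular values of $B$.

The global analysis uses one assumption.

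**(H1)** The level set $L(x_0):=\{x: f(x)\le f(x_0)\}$ is bounded.

**Algorithm 1** (nonmonotone adaptive trust-region algorithm with shifted Jacobian)

*Input:* $x_0\in\mathbb R^n$, $c,\mu\in(0,1)$, $\delta\in(\frac12,1)$, and integers $N\ge0$, $m\ge1$. Set $k:=0$ and $s:=0$.

1. If $F_k=0$, stop. If $\|s\|>\frac12\varphi_k^\delta$, set $s:=0$. Set $p:=0$.
2. Set $B:=J(x_k+s/2)$. If $s=0$ and $B^TF_k=0$, stop.
3. Solve (5) and compute $\widehat r$. If $\widehat r<\mu$, set $s:=0$ and $p:=p+1$, and return to Step 2.
4. Denote the accepted $s,d,B,G$ by $s_k,d_k,B_k,G_k$. Set $y_k:=x_k+s_k/2$ and $x:=x_k+d_k$.
5. Repeat $m-1$ times: put $v:=-G_kF(x)$, and replace $x$ by $x+v$ if $\|v\|\le\|F(x)\|^\delta$ and $\|F(x+v)\|\le\frac12\|F(x)\|$.
6. Set $x_{k+1}:=x$, $s:=-G_kF_{k+1}$ and $k:=k+1$. Go to Step 1.

Steps 2 and 3 form the inner cycle.

**Remark 1.** The counterpart of the method of [1] is $m=1$, for which Step 5 is empty. For $m>1$, Step 5 makes corrections of the kind used in [6, 7]. An iteration needs at most two Jacobians, and only one if its first trial is accepted. When $d_k$ is given by (7), one factorization provides $d_k$, the corrections and the next prediction.

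**Lemma 1.** *For an unshifted trial,*

$$\frac12\|g_k\|\min\Big\{\Delta,\frac{\|g_k\|}{\|J_k\|^2+\varphi_k}\Big\}\le\mathrm{Pred}\le\frac12\varphi_k^2,\qquad \|d\|^4\le2\,\mathrm{Pred}. \tag{9}$$

*Proof.* The lower bound is the Cauchy decrease, obtained by minimizing $q$ along $-g_k$. The upper bound holds because $q\ge0$. The function $q$ is strongly convex with modulus $\varphi_k$, and $d$ minimizes it over a convex set containing $0$. Hence $\varphi_k\|d\|^2\le2\,\mathrm{Pred}\le\varphi_k^2$. Thus $\|d\|^2\le\varphi_k$, and the last inequality follows. □

**Lemma 2.** *Suppose that (H1) holds. Then the inner cycle is finite, $x_k\in L(x_0)$, and $\{\Phi_k\}$ is nonincreasing. For every $\epsilon>0$ there is $\bar\Delta>0$ such that every accepted unshifted trial with $\|g_k\|\ge\epsilon$ has radius at least $c\min\{\Phi_k^\delta,\bar\Delta\}$.*

*Proof.* Consider an unshifted trial at $x_k\in L(x_0)$ with $\|g_k\|\ge\epsilon$. On a compact neighborhood of $L(x_0)$, the maps $F$ and $J$ are bounded and $\nabla f$ is uniformly continuous. So $|f(x_k+d)-q(d)|=o(\Delta)$, uniformly in $x_k$. By (9), $\mathrm{Pred}\ge\epsilon\Delta/2$ for small $\Delta$. Since $\Phi_k\ge\varphi_k$, there is $\bar\Delta>0$ such that $\widehat r\ge\mu$ whenever $\Delta\le\bar\Delta$.

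All trials with $p\ge1$ are unshifted. This proves finiteness and the bound on the radius. Acceptance gives $\varphi_{k+1}\le\|F(x_k+d_k)\|\le\Phi_k$, and the remaining claims follow by induction. □

## 3 Convergence theory

We begin with global convergence. The proof uses the backward induction of [11].

**Theorem 3.** *Suppose that (H1) holds. Then Algorithm 1 either stops at a stationary point of $f$ or generates a sequence with $g_k\to0$. In the latter case, if $\|g_k\|\ge M_0\varphi_k$ for some $M_0>0$ and all $k$, then $\varphi_k\to0$.*

*Proof.* Suppose that the algorithm does not stop, and let $\nu:=\lim\Phi_k$. If $\nu=0$, then $g_k\to0$ because $\{J_k\}$ is bounded. Assume $\nu>0$. We claim that, along any sequence of indices $k\to\infty$,

$$\varphi_{k+1}\to\nu\quad\Longrightarrow\quad g_k\to0\ \text{ and }\ \varphi_k\to\nu . \tag{10}$$

A correction kept in Step 5 would give $\varphi_{k+1}\le\Phi_k/2$. So $x_{k+1}=x_k+d_k$ eventually along these indices, and the acceptance test gives $\mathrm{Pred}\to0$. A shifted trial has $\mathrm{Pred}\ge\nu^2/2$, so the accepted trials are eventually unshifted. Lemmas 1 and 2 now give $g_k\to0$ and $d_k\to0$. Uniform continuity of $F$ on $L(x_0)$ gives $\varphi_k\to\nu$, which proves (10).

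Let $l(k)\in[k-N,k]$ be an index attaining the maximum in (2). Then $\varphi_{l(k)}\to\nu$. Repeated use of (10) yields $g_{l(k)-j}\to0$ for $j=1,\dots,N+1$. Every $k$ equals $l(k+N+1)-j$ for one such $j$, so $g_k\to0$. The last assertion is immediate. □

For the local analysis, fix $x_*\in X_*$ and $\rho>0$. The following assumptions refer to the closed ball $\mathbb B(x_*,\rho)$. We write $\varepsilon(x):=\operatorname{dist}(x,X_*)$ and $\varepsilon_k:=\varepsilon(x_k)$.

**(H2)** $\|J(x)\|\le M$, and $J$ is Lipschitz with constant $\gamma>0$.

**(H3)** $c_1\varepsilon(x)\le\|F(x)\|$ for some $c_1>0$.

**(H4)** $F''$ exists and is Lipschitz with constant $\gamma_2$.

For example, $F(x)=(\|x\|^2-1)(1,x_1)^T$ on $\mathbb R^2$ satisfies (H1)–(H4), although (3) fails at every solution.

Put $\rho_1:=\min\{\rho/4,\ c_1/(6\gamma)\}$. For each $x$, choose $z(x)$ with $x+z(x)\in X_*$ and $\|z(x)\|=\varepsilon(x)$. The next lemma collects known consequences of (H3); compare [3, 10].

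**Lemma 4.** *Suppose that (H2) and (H3) hold, and let $x,y\in\mathbb B(x_*,\rho_1)$. Then*

$$\|F(x)+J(y)z(x)\|\le\gamma\,\varepsilon(x)\big(\varepsilon(x)+\|x-y\|\big), \tag{11}$$

$$\|J(y)^TF(x)\|\ge\tfrac12c_1\|F(x)\|. \tag{12}$$

*Moreover, each singular value of $J(y)$ is at most $\gamma\varepsilon(y)$ or at least $c_1/2$.*

*Proof.* With $z=z(x)$, we have $F(x)+J(y)z=\int_0^1(J(y)-J(x+tz))z\,dt$. This gives (11). The right-hand side of (11) is at most $3\gamma\rho_1\varepsilon(x)\le\frac12\|F(x)\|$. Therefore

$$\|F(x)\|^2=F(x)^T\big(F(x)+J(y)z\big)-z^TJ(y)^TF(x)\le\tfrac12\|F(x)\|^2+\frac{\|F(x)\|}{c_1}\|J(y)^TF(x)\|,$$

which is (12).

Let $\bar y:=y+z(y)$, and let $v=J(\bar y)^Tw$ be a unit vector orthogonal to $\ker J(\bar y)$. For small $t>0$, let $\bar y_t$ be a solution nearest to $\bar y+tv$. Then $\|\bar y_t-\bar y\|\le2t$. Both points are solutions, so $\|J(\bar y)(\bar y_t-\bar y)\|\le2\gamma t^2$. Hence

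$$\varepsilon(\bar y+tv)\ge v^T(\bar y+tv-\bar y_t)\ge t-2\gamma\|w\|t^2 .$$

Apply (H3), divide by $t$ and let $t\to0$. This gives $\|J(\bar y)v\|\ge c_1$, so every nonzero singular value of $J(\bar y)$ is at least $c_1$. Finally, corresponding singular values of $J(y)$ and $J(\bar y)$ differ by at most $\gamma\varepsilon(y)\le c_1/2$. □

In the rest of this section, $C$ denotes constants that depend only on $\rho,M,\gamma,c_1,\delta,\mu,m$, and on $\gamma_2$ when (H4) is used. The same holds for all smallness thresholds. In particular, none of them depends on $n$. If a solution is reached exactly, the sequence is continued as a constant.

**Lemma 5.** *Suppose that (H2) and (H3) hold. For every sufficiently small $\rho_0>0$, the inequality $\|x_{k_0}-x_*\|\le\rho_0$ implies the following for all iterations $k\ge k_0$. The point $x_k$ lies in $\mathbb B(x_*,\rho_1/2)$, the first trial is given by (7) and is accepted, and*

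$$\|d_k\|\le\|s_k\|+2\varepsilon_k,\qquad \|x_{k+1}-x_k\|\le m\varphi_k^\delta,\qquad \varphi_{k+1}\le\|F(x_k+d_k)\|\le\tfrac12\varphi_k. \tag{13}$$

*Furthermore, with $e_k:=F(x_k+d_k)-F_k-B_kd_k$,*

$$\|F(x_k+d_k)\|\le\frac2{c_1}\big(M\|e_k\|+\varphi_k\|d_k-s_k\|\big),\qquad \|e_k\|\le\gamma\|d_k\|\big(\|d_k\|+\|s_k\|\big). \tag{14}$$

*Proof.* Suppose that $x_k\in\mathbb B(x_*,\rho_1/2)$ and that $\varphi_k>0$ is small. In the first trial, $\|s\|\le\frac12\varphi_k^\delta$. By (12), the algorithm does not stop in Step 2. With $z=z(x_k)$, the vector in (7) can be written as

$$d=(I-GB)s+GBz-G(F_k+Bz).$$

By (8) and (11), the last term has norm at most $C\varepsilon_k\varphi_k^{\delta-1/2}\le\varepsilon_k$. Since $\delta<1$ and $\varepsilon_k\le\varphi_k/c_1$, we get

$$\|d\|\le\|s\|+2\varepsilon_k<\varphi_k^\delta\le\Phi_k^\delta .$$

So $d$ solves (5) for $p=0$.

Let $e:=F(x_k+d)-F_k-Bd$. By (7), $B^TF(x_k+d)=B^Te-\varphi_k(d-s)$. Now (12) gives the first inequality of (14) for this trial, and (H2) gives the second. Since $2\delta>1$,

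$$\|F(x_k+d)\|\le C\varphi_k^{2\delta}\le\min\{\tfrac12,\sqrt{1-\mu}\}\,\varphi_k .$$

In both cases of (6) we have $0<\mathrm{Pred}\le\frac12\Phi_k^2$, so the trial is accepted. Each correction kept in Step 5 has length at most $\varphi_k^\delta$. This proves (13) for this $k$.

Finally, $\varphi_{k_0}\le M\rho_0$. As long as (13) holds, the distance traveled from $x_{k_0}$ is at most $m(M\rho_0)^\delta/(1-2^{-\delta})$. For small $\rho_0$, the argument therefore applies to all $k\ge k_0$ by induction. □

We can now prove the main result.

**Theorem 6.** *Suppose that (H2) and (H3) hold. There are $\rho_0>0$ and $C\ge1$ with the following properties. Assume that $\|x_{k_0}-x_*\|\le\rho_0$ for some $k_0$. Put $k_1:=0$ if $k_0=0$, and $k_1:=k_0+1$ otherwise.*

*(a) The sequence $\{x_k\}$ converges to a solution $\hat x$. If $x_*$ is an accumulation point, then $\hat x=x_*$. Each iteration $k\ge k_0$ accepts its first trial, and uses one Jacobian and at most $m$ values of $F$.*

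*(b) The errors $E_k:=\|x_k-\hat x\|$ satisfy $E_{k+1}\le CE_k^{m+1}$ for $k\ge k_1$.*

*(c) If (H4) also holds, then*

$$E_{k+1}\le CE_k^{m+1}E_{k-1}\qquad(k>k_1). \tag{15}$$

*Moreover, $CE_{k_1}<1$ and*

$$E_{k_1+j}\le(CE_{k_1})^{0.8\,\lambda_m^{\,j}}\qquad(j\ge0). \tag{16}$$

*Thus the r-order is at least $\lambda_m$, which equals $1+\sqrt2$ for $m=1$.*

*Proof.* Take $\rho_0$ as in Lemma 5. We decrease it when necessary, which does not affect the constants $C$.

*The prediction is short.* Let $k>k_0$ and $z=z(x_k)$. The prediction formed in Step 6 is

$$-G_{k-1}F_k=G_{k-1}B_{k-1}z-G_{k-1}(F_k+B_{k-1}z).$$

By (13), $\varepsilon_k+\|x_k-y_{k-1}\|\le C\varphi_{k-1}^\delta$. So (8) and (11) bound the norm of the prediction by

$$\varepsilon_k\big(1+C\varphi_{k-1}^{\delta-1/2}\big)\le2\varepsilon_k\le\tfrac12\varphi_k^\delta .$$

Hence Step 1 retains it. Using also $s_0=0$ and (13), we obtain

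$$\|s_k\|\le2\varepsilon_k,\qquad\|d_k\|\le4\varepsilon_k\qquad(k\ge k_1). \tag{17}$$

*The matrices $G_k$ are bounded.* For $k\ge k_1$, (17) gives $\varepsilon(y_k)\le2\varepsilon_k$. By Lemma 4, each singular value of $B_k$ is at most $2\gamma\varphi_k/c_1$ or at least $c_1/2$. Thus (8) yields

$$\|G_k\|\le\max\{2\gamma/c_1,\ 2/c_1\}. \tag{18}$$

*Reusing $G_k$ gains a factor $\varphi_k$.* Let $k\ge k_1$. Let $x$ be any of the current points in Steps 4–6, including $x_{k+1}$, and put $v:=-G_kF(x)$. Then $\|F(x)\|\le\varphi_k$. By (17) and (18), $\|v\|\le C\|F(x)\|$ and $\|x-y_k\|\le C\varphi_k$. The identity in (8) gives

$$F(x)+B_kv=(I-B_kG_k)\big(F(x)+B_kz(x)\big)-\varphi_kG_k^Tz(x).$$

From (11) and (18), we conclude that

$$\|F(x)+B_kv\|\le C\varphi_k\|F(x)\|. \tag{19}$$

By (H2), it follows that $\|F(x+v)\|\le C\varphi_k\|F(x)\|$. So every correction in Step 5 passes both tests, and

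$$\varphi_{k+1}\le C\varphi_k^{m-1}\|F(x_k+d_k)\|,\qquad\|x_{k+1}-x_k\|\le C\varphi_k. \tag{20}$$

*Parts (a) and (b).* Since $\varphi_{k+1}\le\varphi_k/2$, the steps are summable. The sequence therefore converges to a solution $\hat x$, and

$$\varphi_k/M\le E_k\le C\varphi_k\qquad(k\ge k_1). \tag{21}$$

Together with Lemma 5, this proves (a). By (14) and (17), $\|F(x_k+d_k)\|\le C\varphi_k^2$. Now (20) and (21) give (b).

*Part (c).* Let $k>k_1$. Apply (19) in iteration $k-1$, with $x=x_k$ and $v=s_k$. Since $\|y_k-y_{k-1}\|\le C\varphi_{k-1}$,

$$\|F_k+B_ks_k\|\le\|F_k+B_{k-1}s_k\|+\gamma\|y_k-y_{k-1}\|\,\|s_k\|\le C\varphi_k\varphi_{k-1}.$$

By (7) and (18), the step is close to its prediction:

$$\|d_k-s_k\|\le C\varphi_k\varphi_{k-1}. \tag{22}$$

Expand $F(x_k+d_k)$ and $F_k$ about $x_k+d_k/2$. The second-order terms cancel in the difference, so (H4) and (H2) give

$$\|e_k\|\le\frac{\gamma_2}{24}\|d_k\|^3+\frac\gamma2\|d_k-s_k\|\,\|d_k\|\le C\varphi_k^2\varphi_{k-1}.$$

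Substituting this and (22) into (14) yields $\|F(x_k+d_k)\|\le C\varphi_k^2\varphi_{k-1}$. Then (20) and (21) give (15).

Fix $C\ge1$ for which (b) and (15) hold, and put $t_j:=CE_{k_1+j}$. By (21), $t_0<1$ if $\rho_0$ is small. We have $t_1\le t_0^{m+1}$ and $t_{j+1}\le t_j^{m+1}t_{j-1}$. Also,

$$\lambda_m^2=(m+1)\lambda_m+1,\qquad (m+1)/\lambda_m=1-\lambda_m^{-2}>0.8 .$$

Induction gives $t_j\le t_0^{0.8\lambda_m^j}$, which implies (16). □

**Remark 2.** Suppose that (H1) holds and $\|g_k\|\ge M_0\varphi_k$, as in [1]. By Theorem 3, accumulation points exist and all of them solve (1). If (H2) and (H3) hold at one of them, Theorem 6 applies. With $m=1$, Algorithm 1 thus has the properties stated in Theorems 6 and 7 of [1], with (4) in place of (3) and without assuming that $\{x_k\}$ converges. Assumption (H4) is used only to go beyond order two.

## 4 Optimality of the order

Let $\mathcal F_n(\eta)$ be the class of $C^3$ maps $F:\mathbb R^n\to\mathbb R^n$ that have exactly one zero $x_*$ and satisfy

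$$\|F(0)\|\le\eta,\qquad J(0)=I,\qquad\|F''(x)\|\le1,\quad\|F'''(x)\|\le1\quad(x\in\mathbb R^n).$$

A *method with budget $K$* makes at most $K$ value calls $w\mapsto F(w)$ and at most $K$ Jacobian calls $w\mapsto J(w)$. It then returns a point. The type and location of each call, and the output, are arbitrary deterministic functions of $n$, $\eta$ and the earlier answers.

For $F\in\mathcal F_n(\eta)$, we have $\|J-I\|\le\frac12$ on $\mathbb B(0,\frac12)$. If $\eta\le\frac18$, the contraction principle applied to $x-F(x)$ gives $\|x_*\|\le2\eta$. Then (H2)–(H4) hold with $\rho=\frac14$, $M=\frac32$, $c_1=\frac12$ and $\gamma=\gamma_2=1$. By Theorem 6, for small $\eta$, Algorithm 1 with $m=1$ and $x_0=0$ computes $x_K$ with budget $K$, and

$$\|x_K-x_*\|\le(C\eta)^{0.8\lambda^K}. \tag{23}$$

Neither $C$ nor the threshold on $\eta$ depends on $n$ or $K$.

We now show that the base $\lambda$ cannot be increased. Bounds on attainable orders go back to [4, 16, 18]. Hiding the solution in new orthogonal directions is the resisting-oracle technique of [14], used for second-order methods in [2]. The additional difficulty here is that values and Jacobians may be requested at different points.

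**Theorem 7.** *For every $K\ge1$ there is $\kappa_K>0$ with the following property. For all $n\ge4K+6$, all $\eta\in(0,1]$ and every method with budget $K$, there is $F\in\mathcal F_n(\eta)$ on which the output $w$ satisfies*

$$\|w-x_*\|\ge\kappa_K\,\eta^{3\lambda^K}.$$

*Proof.* Prepend a Jacobian call at $w_1=0$ and a value call at $w_2=0$. Regard the output as a final value call. This gives calls at $w_1,\dots,w_T$, where $T\le2K+3$. In this proof, the constants in $O(\cdot)$ and $\asymp$ depend only on $K$, and $\asymp$ compares absolute values.

*The system.* When $w_t$ is announced, choose a unit vector $u_t$ orthogonal to $w_1,\dots,w_t,u_1,\dots,u_{t-1}$. This is possible because $n\ge2T$. Put $\xi_t(x):=u_t^Tx$.

We shall choose smooth scalar functions $\psi_t$ that depend only on $\xi_1,\dots,\xi_{t-1}$. Each $\psi_t$ will be *invisible to the earlier calls*. This means that, for $i<t$, $\psi_t(w_i)=0$ if call $i$ is a value call, and $\nabla\psi_t(w_i)=0$ if it is a Jacobian call. Call $t$ is answered using the map $x-\sum_{i\le t}\psi_i(x)u_i$. By invisibility, all answers agree with

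$$F(x):=x-\sum_{t=1}^T\psi_t(x)u_t .$$

This system is triangular. Its only zero is $x_*=\sum_th_tu_t$, where $h_t=\psi_t(x_*)$ is determined by $\psi_t$ and $h_1,\dots,h_{t-1}$. Since $\xi_T(w_T)=0$,

$$\|w_T-x_*\|\ge|h_T|. \tag{24}$$

Take $\psi_1=\psi_2=\eta/2$. Invisibility then gives $J(0)=I$ and $\|F(0)\|\le\eta$. Every later $\psi_t$ constructed below has second and third derivatives of size $O(1)$. Before using it, we multiply it by a positive constant, depending only on $K$ and $t$, so that these derivatives have norm at most $1/(2K+3)$. We omit these factors from the formulas. They do not affect the exponents of $\eta$, and they ensure that $F\in\mathcal F_n(\eta)$.

*Cutoffs.* Let $\theta\in\{\frac14,\frac12\}$, and let $S$ be a set of at most $2K+3$ real numbers. There is a smooth function $\chi:\mathbb R\to[0,1]$, with its first three derivatives of size $O(1)$, such that

$$\chi=1\text{ on }[1-\theta,1+\theta],\qquad\chi=0\text{ outside }(1-2\theta,1+2\theta),\qquad\chi'=0\text{ on }S.$$

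Indeed, each of the two transitions can be placed in an open interval of length $\theta/(2K+4)$ that misses $S$. We call $\chi$ a $\theta$-cutoff flat on $S$. Note that $\chi(0)=\chi'(0)=0$.

*States.* We say that a value call $t$ has *state* $(a,p)$, where $0<p\le a$, if:

- $h_t\asymp\eta^a$;
- $h_{t-1}\asymp\eta^p$ or $h_{t-1}\asymp\eta^{a-p}$;
- some linear combination $\ell$ of $\xi_1,\dots,\xi_{t-1}$ has norm $O(1)$, vanishes at the points of all earlier Jacobian calls, and satisfies $\ell(x_*)\asymp\eta^p$.

Call 2 has state $(1,1)$, with $\ell=\xi_1$. Suppose that value call $t$ has state $(a,p)$ and that $r$ Jacobian calls precede the next value call. Put

$$b:=\max\{2a,\ 3p,\ 3(a-p)\}\in[2a,3a].$$

Without knowing $r$ in advance, we arrange that the next state is

$$\begin{array}{ll}
(a+p,\ p)&\text{if }r=0,\\
(2a+p,\ a)\ \text{ or }\ (b,\ a+p)&\text{if }r=1,\\
(3a,\ 2a+p)\ \text{ or }\ (3a,\ b)\quad&\text{if }r=2,\\
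(3a,\ 3a)&\text{if }r\ge3.
\end{array} \tag{25}$$

First take $\psi_{t+1}:=\xi_t\ell$. It is invisible to the earlier calls, and $h_{t+1}\asymp\eta^{a+p}$. Keeping the same $\ell$ settles the case $r=0$.

Suppose that call $t+1$ is a Jacobian call. Put $A:=\xi_t/h_t$ and $D:=\xi_{t-1}/h_{t-1}$. Both forms vanish at $w_1,\dots,w_{t-1}$ and equal $1$ at $x_*$. Also $A(w_t)=0$. Choose $\alpha,\beta$ with $|\alpha|+|\beta|=1$ such that $\Gamma:=\alpha A+\beta D$ vanishes at $w_{t+1}$. Since $h_t=O(|h_{t-1}|)$, the form $h_t\Gamma$ has norm $O(1)$. There are three cases.

i) $|\alpha+\beta|\ge\frac18$. Take $\ell':=h_t\Gamma$ and $\psi_{t+2}:=\xi_{t+1}\ell'$. The form $\ell'$ vanishes at all Jacobian calls so far, so $\psi_{t+2}$ is invisible. Moreover, $\ell'(x_*)\asymp\eta^a$ and $h_{t+2}\asymp\eta^{2a+p}$.

ii) $|\alpha+\beta|<\frac18$ and $|D(w_t)-1|\ge\frac12$. Let $\chi$ be a $\frac14$-cutoff flat at $D(w_{t+1})$, and take $\psi_{t+2}:=\eta^b\chi(D)$.

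iii) $|\alpha+\beta|<\frac18$ and $|D(w_t)-1|<\frac12$. Let $\chi$ be a $\frac12$-cutoff flat at $D(w_{t+1})$, and take

$$\psi_{t+2}:=\eta^b\big(\Gamma(w_t)^2\chi(D)-\Gamma^2\big).$$

Here $|\beta|>\frac7{16}$. Hence $\frac7{32}<|\Gamma(w_t)|<\frac32$, whereas $|\Gamma(x_*)|<\frac18$.

In cases ii) and iii), $\psi_{t+2}$ vanishes at $w_1,\dots,w_t$, and its gradient vanishes at $w_1,\dots,w_{t-1},w_{t+1}$. So it is invisible. Its second and third derivatives are $O(\eta^b|h_t|^{-2}+\eta^b|h_{t-1}|^{-3})=O(1)$, by the choice of $b$. In both cases $h_{t+2}\asymp\eta^b$, and we take $\ell':=\xi_{t+1}$. Since $h_{t+1}\asymp\eta^{a+p}$, the three cases give (25) for $r=1$.

If $r\ge2$, then for $i=t+3,\dots,t+r+1$ take $\psi_i:=h_t^3\chi_i(A)$. Here $\chi_i$ is a cutoff flat at $A(w_{t+1}),\dots,A(w_{i-1})$. These functions are invisible, have second and third derivatives of size $O(1)$, and give $h_i\asymp\eta^{3a}$. With $\xi_{t+r}$ as the new linear form, we obtain the last two lines of (25).

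*Growth of the exponents.* Put $\omega:=1/\lambda=\sqrt2-1$, and let $V:=\max\{V_1,V_2,V_3\}$, where

$$V_1=a+\omega p,\qquad V_2=\omega\big[3p+\omega(a+p)\big],\qquad V_3=\omega\big[3(a-p)+\omega(a+p)\big].$$

Thus $V_2=\omega^2a+\sqrt2\,p$ and $V_3=\sqrt2\,a-(3\omega-\omega^2)p$. We have $V_2\le V_1$ when $p\le a/2$, and $V_3\le V_1$ when $p\ge a/3$.

Set $X:=1.62$ and $Y:=\lambda/X>1$. We claim that every transition in (25) multiplies $V$ by at most $XY^r$. By homogeneity, assume $a=1$, so that $0<p\le1$.

*Case $r=0$.* Only $V_1$ and $V_3$ matter at the new state. We have

$$V_3(1+p,p)\le\sqrt2+0.35p\le XV_1(1,p).$$

Also, $V_1(1+p,p)=1+\sqrt2\,p$. This is at most $XV_1(1,p)$ for $p\le0.83$, and at most $XV_2(1,p)$ for $p\ge0.83$.

*Case $r=1$.* For the first alternative, $V(2+p,1)=\lambda+p=\lambda V_1(1,p)$. For the second, only $V_1$ and $V_2$ matter. According as $b$ equals $2$, $3p$ or $3(1-p)$, the number $V_1(b,1+p)=b+\omega(1+p)$ is at most $\lambda V_1(1,p)$, $\lambda V_2(1,p)$ or $\lambda V_3(1,p)$. Moreover,

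$$V_2(b,1+p)\le3\omega^2+\sqrt2(1+p)\le\lambda+p=\lambda V_1(1,p).$$

*Case $r=2$.* Here $XY^2>3.59$. The new state is $(3,p')$ with $2\le p'\le\max\{2+p,\,3-3p\}$. The function $V(3,\cdot)$ is increasing on $[2,3]$, so it suffices to show that

$$V(3,3-3p)\le3.59\,V_3(1,p)\ \text{ on }[0,\tfrac14],\qquad V(3,2+p)\le3.59\,V_1(1,p)\ \text{ on }[\tfrac14,1].$$

By convexity, only the endpoints need to be checked. There we have

$$V(3,3)<4.76<3.59\sqrt2,\qquad V(3,\tfrac94)<3.94<3.59\min\{V_1(1,\tfrac14),V_3(1,\tfrac14)\}.$$

*Case $r\ge3$.* We have $V(3,3)<4.76<XY^3\le XY^rV(1,p)$.

This proves the claim. There are at most $K+1$ transitions, and together they contain at most $K$ Jacobian calls. Therefore the final state satisfies

$$a\le V(a,p)\le V(1,1)\,X^{K+1}Y^K<3\lambda^K .$$

Since $h_T\asymp\eta^a$ and $\eta\le1$, the theorem follows from (24). □

Because $0.8\lambda^2>3$, the exponent in (23) after $K+2$ iterations exceeds the exponent that any method with budget $K$ can guarantee in dimension $n\ge4K+6$.

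**Remark 3.** The same construction shows that both the shift and the extra smoothness are needed for a uniform order above two.

- Suppose that $F$ and $J$ are evaluated together at $K$ points. Prepend one such call at the origin, and take $\psi_1=\eta$ and $\psi_{t+1}=\xi_t^2$.
- Suppose instead that the bound on $F'''$ is dropped from the class. After each value call $t$, take $\psi_i=h_t^2\chi_i(\xi_t/h_t)$ for $i=t+1,\dots,t+r+1$, with $\chi_i$ flat at the earlier calls.

In both cases the functions are invisible and the exponent doubles at each value call. The error is therefore at least a constant, depending on $K$, times $\eta^{2^{K+1}}$.

## 5 Concluding remarks

The method presented here evaluates the Jacobian at a predicted midpoint and regularizes toward the prediction. Under a local error bound and a Lipschitz second derivative, this raises the r-order of the nonmonotone adaptive trust-region framework from $2$ to at least $1+\sqrt2$. Near the solution it needs no additional evaluations, and the solution may be singular and non-isolated. The results are theoretical, and no numerical comparison is claimed.

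The optimality statement has three restrictions.

- It is uniform in the dimension. For scalar equations, methods with memory attain higher orders [4, 16].
- It concerns bounds on derivatives up to the third. For smoother nonsingular systems, order six is attainable with two values and two Jacobians [5], and $\sqrt6>1+\sqrt2$.
- It covers deterministic methods with equal budgets for $F$ and $J$. We do not know whether $\lambda_m$ is optimal for $m\ge2$.
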